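# Sharp Thresholds for Computing Equilibrium Prices in Markets with Non-Scalable Leontief Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codenotti and Varadarajan computed equilibria in Fisher's model, for Leontief and other scalable utilities, by maximizing a weighted product of utilities. They left open whether scalability can be dropped. If utilities scale with an exponent between $1/\kappa$ and $1$, the same program gives an exact equilibrium for incomes distorted by a factor of at most $\kappa$. We prove that, for every fixed rational $\kappa>1$, every smaller constant factor $\rho$ is PPAD-hard to achieve. This holds even if all incomes are equal and each utility is the minimum of a Leontief function and the $\kappa$-th root of another, on disjoint sets of goods. For such utilities and general incomes, we also determine to leading order the clearing error needed to reach the factor $\rho$. When $t=\kappa/\rho-1$ is small, the problem passes from PPAD-hard to polynomial time at error $(1\pm O(t))\,\kappa t^2/(2(\kappa+1)^2)$. With exact incomes and $\kappa=1+\varepsilon$, the threshold is $(1\pm O(\varepsilon))\,\varepsilon^2/8$.

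## 1 Introduction

In 1959, Eisenberg and Gale [11] found that an equilibrium among buyers with linear utilities maximizes the product of their utilities, each raised to the buyer's income. Eisenberg [10] extended this to all concave utilities that are *scalable*, meaning that $u(sx)=su(x)$.

Codenotti and Varadarajan [6] used this program to obtain a polynomial time algorithm for Leontief utilities. They extended the method to differentiable utilities satisfying Euler's identity $x^T\nabla u(x)=u(x)$, and ended by asking whether it can go further without a normalization of this kind.

In this paper we give a quantitative answer. Suppose that Euler's identity holds up to a factor $\kappa$:

$$u(x)/\kappa\;\le\; x^T\nabla u(x)\;\le\; u(x).$$

It is easy to see that the program then produces an exact equilibrium of a market in which each income has been reduced by a factor of at most $\kappa$. One might hope to do better by correcting the weights and solving again, or by some unrelated method. We show that this is impossible in polynomial time unless PPAD is contained in FP.

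Our hard markets keep the strict complementarity of [6]. To reach utility $\beta$, a buyer needs some goods in proportion to $\beta$ and other goods in proportion to $\beta^\kappa$. We call such utilities *$\kappa$-Leontief*. An example with $\kappa=2$ is $\min\{x_1,\sqrt{x_2}\}$.

We allow incomes to be distorted by a factor $\rho$, and a fraction $\delta$ of each priced good to remain unsold. Baskets must be optimal for the distorted incomes. For $\kappa$-Leontief markets, with fixed rationals $1\le\rho\le\kappa$, we prove the following.

1. For $\rho=\kappa$, the problem can be solved in time polynomial in the input size and $\log(1/\delta)$. For every $\rho<\kappa$, it is PPAD-hard for some constant $\delta>0$, even with equal incomes.

2. Let $t=\kappa/\rho-1$ be positive and smaller than an absolute constant, and put
$$\delta^*=\frac{\kappa t^2}{2(\kappa+1)^2}.$$
The problem is PPAD-hard for $\delta\le(1-Ct)\delta^*$, where $C$ is an absolute constant. It is solvable in polynomial time for $\delta>(1+t)^2\delta^*$.

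3. The hardness in item 1 persists when the minimum is replaced by a smooth approximation that obeys the same relaxed Euler identity.

The case $\rho=1$ of item 2 concerns the usual notion of approximate equilibrium. For $\kappa=1+\varepsilon$, the prices given by the convex program can leave a clearing error of order $\varepsilon$. Our algorithm reduces it to about $\varepsilon^2/8$, and neither the exponent nor the constant can be improved.

Section 2 discusses earlier work. Section 3 contains the lower bound and the matching algorithm. Section 4 treats smooth utilities, and also errors measured in utility instead of income.

## 2 Background and some history

The convex programming approach was extended to homothetic quasi-concave utilities by Jain, Vazirani and Ye [15]. The ellipsoid method also applies when demand obeys the law of demand, as in the work of Codenotti, Pemmaraju and Varadarajan [4]. Our algorithm reduces to this situation by slightly altering each buyer's demand.

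On the negative side, Leontief utilities are PPAD-hard in the exchange model [5]. In Fisher's model, Chen and Teng [3] and Vazirani and Yannakakis [18] proved PPAD-hardness for separable piecewise linear concave utilities. For that class, Deligkas, Fearnley, Hollender and Melissourgos [8] proved hardness for every clearing error below $1/11$, a constant since raised to $1/3$ [17]. The case of approximately optimal baskets is studied in [9], where hardness for constant error is tied to the PCP-for-PPAD conjecture. These results are not parametrized by the distance from scalability. Ours need no PCP assumption.

The closest work is that of Garg, Tao and Végh [12], who ask how well the product of utilities approximates an equilibrium. They show that, for all concave utilities, its maximizer and Lagrange multipliers give each buyer at least half of the best utility she can afford. Proposition 1 below is a simple variant of their Lagrangian argument. Our contributions are the matching lower bound and the trade-off with the clearing error.

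Equilibria with perturbed incomes are familiar from the allocation of indivisible goods, where finding them is PPAD-complete [16]. Strict complements with nonlinear requirements were considered by Gutman and Nisan [13].

We reduce from the Pure-Circuit problem of [7], as do [8, 9, 17]. The general idea of turning a failure of monotonicity of demand into a hardness gadget appears in Chen, Paparas and Yannakakis [2]. To obtain a sharp constant, we need a gadget that loses nothing to first order.

## 3 Main Results

### 3.1 Preliminaries

There are $m$ buyers and $n$ goods. Buyer $i$ has income $e_i>0$, and good $j$ has supply $q_j>0$. Utility functions on $\mathbb R^n_+$ are continuous, concave, nondecreasing, zero at the origin, and not identically zero. A good is *priced* if its price is positive, and *free* otherwise.

We call $u$ *$\kappa$-scalable* if $u(sx)\ge s^{1/\kappa}u(x)$ for all $s\ge1$. Concavity gives $u(sx)\le su(x)$, so the $1$-scalable functions are the scalable ones. For differentiable functions, $\kappa$-scalability is the relaxed Euler identity of the Introduction.

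A *$(\rho,\delta)$-equilibrium* consists of prices $\pi\ge0$ and incomes $e_i'\in[e_i/\rho,e_i]$ for which there are baskets $\bar x_i$ such that:

1. $\bar x_i$ maximizes $u_i$ subject to $\pi^Tx\le e_i'$;
2. $\sum_i\bar x_{ji}\le q_j$ for every good, and $\sum_i\bar x_{ji}\ge(1-\delta)q_j$ for every priced good.

Prices and incomes can be scaled together, so it makes no difference that we only allow incomes to decrease.

**Proposition 1.** *If all utilities are $\kappa$-scalable, then the Lagrange multipliers of the program*

$$\text{maximize }\sum_i e_i\log u_i(x_i)\quad\text{subject to }\sum_i x_i\le q,\quad x_i\ge0 \tag{CPG}$$

*are the prices of a $(\kappa,0)$-equilibrium.*

*Proof.* Utilities are positive on positive baskets, so Slater's condition holds. Let $\bar x$ be optimal and let $\pi$ be the multipliers of the supply constraints. Priced goods are sold out, and $\bar x_i$ maximizes $e_i\log u_i(x)-\pi^Tx$. Hence $\bar x_i$ is optimal for the income $e_i'=\pi^T\bar x_i$.

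Compare $\bar x_i$ with $s\bar x_i$. For $s>1$ we get $(e_i/\kappa)\log s\le(s-1)e_i'$. For $s<1$, concavity gives $e_i\log s\le(s-1)e_i'$. Letting $s\to1$ yields $e_i/\kappa\le e_i'\le e_i$. □

A *$\kappa$-Leontief* buyer has disjoint sets $N_i$ of *necessities* and $L_i$ of *luxuries*, not both empty. These are the goods she *wants*. She has coefficients $a_{ji}>0$ on them, and utility

$$u_i(x)=\min\Big\{\min_{j\in N_i}\frac{x_j}{a_{ji}},\ \min_{j\in L_i}\Big(\frac{x_j}{a_{ji}}\Big)^{1/\kappa}\Big\}.$$

This function is $\kappa$-scalable. A good may be a necessity for one buyer and a luxury for another.

Let $x_i(\beta)$ be the smallest basket of utility $\beta$. It contains $a_{ji}\beta$ of each necessity and $a_{ji}\beta^\kappa$ of each luxury. If an optimal basket has utility $\beta_i$, then $x_i(\beta_i)$ must exhaust the income, so the two baskets agree on priced goods. Write $\ell_j=\sum_i x_{ji}(\beta_i)$ for the *load* of good $j$. A $(\rho,\delta)$-equilibrium of a $\kappa$-Leontief market thus amounts to $\pi,\beta\ge0$ satisfying

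- (E1) $e_i/\rho\le\pi^Tx_i(\beta_i)\le e_i$ for every buyer;
- (E2) $\ell_j\le q_j$ for every good;
- (E3) $\ell_j\ge(1-\delta)q_j$ for every priced good.

Market data are rational, and $1\le\rho\le\kappa$ are fixed rationals. For $\delta>0$ a rational solution $(\pi,e')$ always exists: take an exact equilibrium and round its positive prices up slightly. Throughout,

$$t=\frac\kappa\rho-1,\qquad \delta^*=\frac{\kappa t^2}{2(\kappa+1)^2}.$$

### 3.2 The Lower Bound

In this subsection $0<t\le t_0$, where $t_0\le1/10$ is a sufficiently small absolute constant. We write $\delta=\theta\delta^*$ with $0<\theta\le1$. All constants in the $O(\cdot)$ notation are absolute, and in particular independent of $\kappa$. Put

$$h=\frac{\kappa t}{2(\kappa+1)},\qquad h'=(1+3t)h,\qquad\lambda=\frac{t(1-5t)}2 .$$

Then $t/4\le h\le t/2$, $\ h+h/\kappa=t/2$, and $(\kappa+1)\delta^*=ht$.

We build a market from a finite set of *cells*. Cell $v$ has an income $e_v$, a bias $b_v\in[-1,1]$, and weights $w_{vu}$ on the other cells $u$. We require

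$$\sum_u|w_{vu}|\le2\quad\text{for all }v,\qquad\qquad \sum_v|w_{vu}|\,e_v\le(1+t)e_u\quad\text{for all }u. \tag{1}$$

For each sign $s\in\{+1,-1\}$, cell $v$ has a buyer $(v,s)$ with income $e_v$, a *private* good $c_{v,s}$, and a *shared* good $g_{v,s}$. We specify the utilities by listing the loads.

| Good | Load | Supply |
|---|---|---|
| $c_{v,s}$ | $\beta_{v,s}^\kappa$ | $1+h$ |
| $g_{v,s}$ | $\beta_{v,s}^\kappa+\kappa\beta_{v,-s}+\lambda\sum_u\lvert w_{vu}\rvert\,\beta^\kappa_{u,\,s\cdot\mathrm{sgn}\,w_{vu}}$ | $1+\kappa+\lambda\sum_u\lvert w_{vu}\rvert-s\lambda hb_v$ |

The sums range over nonzero weights. The only necessity of buyer $(v,s)$ is $g_{v,-s}$. Her luxuries are $c_{v,s}$, $g_{v,s}$, and one shared good of each cell that has a nonzero weight on $v$.

Fix $\pi,\beta$ satisfying (E1)–(E3). For each buyer let

$$Y=\beta^\kappa-1,\qquad X=\kappa(\beta-1).$$

Bernoulli's inequality and (E2) for her private good give $X\le Y\le h$. The load of $g_{v,s}$ minus its supply is

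$$Z_{v,s}=Y_{v,s}+X_{v,-s}+\lambda\sum_u|w_{vu}|\,Y_{u,\,s\cdot\mathrm{sgn}\,w_{vu}}+s\lambda hb_v. \tag{2}$$

The supply of a shared good is at most $(1+\kappa)(1+t)$. Therefore

$$Z_{v,s}\le0\ \text{ always},\qquad Z_{v,s}\ge-\theta ht(1+t)\ \text{ if }g_{v,s}\text{ is priced}. \tag{3}$$

The key point is that a buyer whose necessity is free cannot spend enough on shared goods.

**Claim 2.** *(i) If $g_{v,s}$ is priced, then $X_{v,-s}\ge-h'$ and the price of $g_{v,s}$ is at most $e_v/(\kappa-h')$.*

*(ii) If $g_{v,-s}$ is free, then $c_{v,s}$ is priced.*

*Proof.* (i) By (1), (2), (3) and $Y\le h$,

$$X_{v,-s}\ge-ht(1+t)-h-3\lambda h\ge-h'.$$

So buyer $(v,-s)$ buys $\kappa\beta_{v,-s}\ge\kappa-h'$ units of $g_{v,s}$, and she spends at most $e_v$.

(ii) Suppose that both goods are free. Buyer $(v,s)$ then pays only for shared luxuries. By (i) and (1), she spends at most

$$\frac{e_v}{\kappa}\cdot\frac{(1+h)\big(1+\lambda(1+t)\big)}{1-h'/\kappa}.$$

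Using $h,\lambda\le t/2$ and $h/\kappa\le t/4$, we have

$$(1+h)\big(1+\lambda(1+t)\big)\le1+h+\lambda+t^2=1+h+\tfrac t2-\tfrac32t^2,$$

$$(1+t)(1-h'/\kappa)\ge1+t-(1+5t)h/\kappa\ge1+h+\tfrac t2-\tfrac54t^2.$$

Hence she spends less than $(1+t)e_v/\kappa=e_v/\rho$, contrary to (E1). □

Define the *signal* and the *input* of cell $v$ by

$$\sigma_v=\frac{Y_{v,+}-Y_{v,-}}{2h},\qquad I_v=b_v+\sum_uw_{vu}\sigma_u.$$

We say that $v$ *has value $s$* if $c_{v,s}$ is priced. The next claim shows that a cell acts as a threshold gate.

**Claim 3.** *There is an absolute constant $K$ such that, for every cell $v$ and sign $s$:*

*(a) $|\sigma_v|\le1+Kt$;*

*(b) if $v$ has value $s$, then $s\sigma_v\ge1-Kt$;*

*(c) if $sI_v\ge\theta+Kt$, then $v$ has value $s$.*

*Proof.* If $c_{v,s}$ is priced, then (E3) and $\delta\le ht/2$ give

$$Y_{v,s}\ge h-\delta(1+h)\ge h(1-t). \tag{4}$$

Otherwise $g_{v,-s}$ is priced by Claim 2(ii), and Claim 2(i) gives $Y_{v,s}\ge X_{v,s}\ge-h'$. So $-h'\le Y\le h$ for every buyer, which proves (a).

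Write $Y-X=\omega(Y)$, where $\omega(Y)=Y-\kappa\big((1+Y)^{1/\kappa}-1\big)$. On $[-1/2,1/2]$ we have $|\omega'''|\le16$ for every $\kappa\ge1$. Thus

$$\omega(Y)=\tfrac12(1-1/\kappa)Y^2+O(|Y|^3). \tag{5}$$

Since every $Y$ is $O(t)$, equation (2) gives, for both signs $s$,

$$Z_{v,s}=Y_{v,+}+Y_{v,-}+O(t^2). \tag{6}$$

If $v$ has value $s$, then (3), (4) and (6) imply $Y_{v,-s}\le-h+O(t^2)$. Together with (4) and $h\ge t/4$, this proves (b).

For (c), suppose that $v$ does not have value $s$. Then $g_{v,-s}$ is priced, so (3) and (6) give $|Y_{v,+}+Y_{v,-}|=O(t^2)$. The quadratic terms in (5) therefore almost cancel:

$$\omega(Y_{v,s})-\omega(Y_{v,-s})=\tfrac12(1-1/\kappa)(Y_{v,s}-Y_{v,-s})(Y_{v,s}+Y_{v,-s})+O(t^3)=O(t^3).$$

Subtracting the two instances of (2) and using (3), we obtain

$$\theta ht(1+t)\ \ge\ Z_{v,s}-Z_{v,-s}\ =\ \omega(Y_{v,s})-\omega(Y_{v,-s})+2\lambda h\,sI_v .$$

Divide by $2\lambda h=ht(1-5t)\ge t^2/8$. This gives $sI_v\le\theta+O(t)$, which proves (c) for $K$ large enough. □

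We take $t_0\le1/(30K)$. By (b), no cell has both values.

An instance of *Pure-Circuit* is a set of nodes and gates, possibly with cycles. The nodes of a gate are distinct, and each node is the output of exactly one gate. A solution assigns $+1$ (true), $-1$ (false) or $\bot$ to each node, subject to these rules.

- NOT: if the input is $s\ne\bot$, then the output is $-s$.
- NOR: if both inputs are $-1$, then the output is $+1$. If some input is $+1$, then the output is $-1$.
- PURIFY, with one input and two outputs: at least one output is not $\bot$. If the input is $s\neq\bot$, then both outputs are $s$.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate [7, Corollary 2.3].

**Theorem 4.** *There are absolute constants $t_0,C>0$ such that the following holds whenever $0<t\le t_0$. Finding a $(\rho,\delta)$-equilibrium of a $\kappa$-Leontief market is PPAD-hard*

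*(i) for $0<\delta\le(1-Ct)\delta^*$, with all incomes in $[1,4]$;*

*(ii) for $0<\delta\le\delta^*/5$, with all incomes equal to $1$.*

*In both cases each buyer wants at most five goods, and each good is wanted by at most four buyers.*

*Proof.* (i) Let $C=3K$, so that $\theta+Kt\le1-2Kt$. Let $T$ be the least integer with $(1+t)^T\ge4$.

For each node $v$ of a Pure-Circuit instance, create cells $v_0,\dots,v_T$, where $v_l$ has income $\min\{(1+t)^l,4\}$. For $l\ge1$, choose the weights and bias of $v_l$ so that its input is $\sigma_{v_{l-1}}$. The inputs of the first cells are given by the gates.

| Gate | Inputs of the first cells |
|---|---|
| NOT from $u$ to $v$ | $I_{v_0}=-\sigma_{u_T}$ |
| NOR from $u,u'$ to $v$ | $I_{v_0}=-\sigma_{u_T}-\sigma_{u'_T}-1$ |
| PURIFY from $u$ to $v,v'$ | $I_{v_0}=2\sigma_{u_T}+1$ and $I_{v'_0}=2\sigma_{u_T}-1$ |

Condition (1) holds. Along a chain, incomes grow by a factor of at most $1+t$. A last cell has income $4$, and is read with total absolute weight at most $4$ by cells of income $1$. Each cell reads at most two cells and is read by at most two, which gives the bounds five and four.

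Given a $(\rho,\delta)$-equilibrium, assign to node $v$ the value of $v_T$, or $\bot$ if it has none. This uses only the prices. By Claim 3(c), any cell with $sI\ge1-2Kt$ has value $s$. With Claim 3(b), it follows that a value of $v_0$ is passed along the chain to $v_T$. We now check the gates.

For NOT, if $u_T$ has value $s$, then $-sI_{v_0}\ge1-Kt$.

For NOR, if both inputs have value $-1$, then $I_{v_0}\ge1-2Kt$. If one has value $+1$, then Claim 3(a) applied to the other gives

$$I_{v_0}\le-(1-Kt)+(1+Kt)-1=-(1-2Kt).$$

For PURIFY, either $\sigma_{u_T}\ge0$ and $I_{v_0}\ge1$, or $\sigma_{u_T}\le0$ and $I_{v'_0}\le-1$. So at least one output has a value. If $u_T$ has value $s$, then both $sI_{v_0}$ and $sI_{v'_0}$ are at least $1-2Kt$.

The assignment is therefore a solution.

(ii) Take $T=0$ and all incomes equal to $1$, and divide all weights and biases by $4$. Condition (1) still holds. The inputs that were at least $1-2Kt$ in absolute value are now at least $(1-2Kt)/4\ge1/5+Kt$, so the same argument applies. □

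A $(\rho,\delta)$-equilibrium is also a $(\rho',\delta)$-equilibrium for every $\rho'\ge\rho$. Choosing $\rho'$ close to $\kappa$, we conclude that the factor in Proposition 1 is optimal, however large or small $\kappa$ is.

**Corollary 5.** *For every rational $\kappa>1$ and every $1\le\rho<\kappa$, there is $\delta>0$ such that finding a $(\rho,\delta)$-equilibrium of a $\kappa$-Leontief market with equal incomes is PPAD-hard.*

### 3.3 Computing an Equilibrium above the Threshold

We now assume $0\le t\le1/2$. We let each buyer's income depend on the prices, and we add a small amount of padding to her basket. The padding falls mostly on the kind of good she is spending little on. This imitates a weak substitution effect, which is just enough to restore the law of demand.

Put

$$k=\frac{\rho-1}{\rho+1},\qquad \mu=\frac{(1+t)\,\kappa t^2}{2(\kappa+1)(\rho+1)}\ \le\ (1+t)^2\delta^*,$$

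and, for $z\in[0,1]$,

$$H(z)=z-kz(1-z),\qquad B(z)=\frac{z+tH(z)}{\kappa}.$$

We have $H'(z)=2(1+(\rho-1)z)/(\rho+1)$. So $H$ increases from $0$ to $1$, and $B$ increases from $0$ to $1/\rho$.

Fix a buyer $i$ and strictly positive prices $\pi$. Let

$$P=\frac1{e_i}\sum_{j\in N_i}a_{ji}\pi_j,\qquad Q=\frac1{e_i}\sum_{j\in L_i}a_{ji}\pi_j .$$

Define $z\in[0,1]$ and $\beta>0$ by

$$P\beta=1-z,\qquad Q\beta^\kappa=B(z). \tag{7}$$

There is exactly one solution. If $Q=0$ then $z=0$, and if $P=0$ then $z=1$. Otherwise $z$ is the unique root of $Q(1-z)^\kappa=P^\kappa B(z)$.

The *padded demand* $D_i(\pi)$ is obtained from $x_i(\beta)$ by multiplying the necessities by $f_1=1+\mu H(z)$ and the luxuries by $f_2=1+\mu(1-H(z))$. Thus

$$x_i(\beta)\le D_i(\pi)\le(1+\mu)\,x_i(\beta). \tag{8}$$

**Claim 6.** *The basket $x_i(\beta)$ satisfies (E1). Moreover, $(\pi-\pi')^T\big(D_i(\pi)-D_i(\pi')\big)\le0$ for all strictly positive $\pi,\pi'$.*

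*Proof.* The cost of $x_i(\beta)$, divided by $e_i$, is $1-z+B(z)$. This is at most $1$, since $H(z)\le z$. Also

$$1-z+B(z)-\frac1\rho=(1-z)\Big(1-\frac1\rho-\frac{tkz}{\kappa}\Big)\ge0,$$

because $t/\kappa\le1/\rho$ and $k\le\rho-1$. This proves (E1).

Move the prices along the segment from $\pi'$ to $\pi$. Denote derivatives along it by dots, and put $r=\dot\beta/\beta$. Differentiating (7) gives

$$\dot P\beta=-\dot z-(1-z)r,\qquad \dot Q\beta^\kappa=B'\dot z-\kappa Br. \tag{9}$$

As a system in $(\dot z,r)$, this has determinant $\kappa B+(1-z)B'\ge1/\kappa$, so $z$ and $\beta$ are indeed differentiable. We obtain

$$\begin{aligned}
\dot\pi^T\dot D_i/e_i&=\big(-\dot z-(1-z)r\big)\big(\mu H'\dot z+f_1r\big)+\big(B'\dot z-\kappa Br\big)\big(-\mu H'\dot z+\kappa f_2r\big)\\
&=-c_0\dot z^2+c_1\dot zr-c_2r^2,
\end{aligned}$$

where

$$\begin{aligned}
c_0&=\mu H'(1+B')\ \ge\ \mu H'(\kappa+1)/\kappa,\\
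c_2&=(1-z)f_1+\kappa^2Bf_2\ \ge\ 1-z+\kappa z\ \ge\ (\rho+1)H'/2,\\
c_1&=t(1+\mu)H'+\mu\big(1-2H+(2z-1)H'\big)\ =\ t(1+\mu)H'+\mu k\big(1-2z(1-z)\big).
\end{aligned}$$

By the choice of $\mu$, we have $4c_0c_2\ge(1+t)(tH')^2$. Since $k\le(\rho-1)H'/2$ and $t\le1/2$,

$$0\le c_1\le H'\Big(t+\mu\,\frac{\rho+1}2\Big)\le tH'\Big(1+\frac{3t}8\Big).$$

As $(1+3t/8)^2\le1+t$, it follows that $c_1^2\le4c_0c_2$. Hence $\dot\pi^T\dot D_i\le0$, and integrating along the segment proves the claim. □

#### The Algorithm

We use the ellipsoid method with the cut of Anagnostides, Farina, Sandholm and Zhang [1]. We include their short argument because our map can only be evaluated approximately.

**Claim 7.** *Let $\Pi\subset\mathbb R^n$ be a rational box with sides at least $1$. Let $F:\Pi\to\mathbb R^n$ satisfy $(F(\pi)-F(\pi'))^T(\pi-\pi')\ge0$, and let $\Lambda\ge1$ bound the diameter of $\Pi$, the norm of $F$ and its Lipschitz constant. Given $\gamma\in(0,1)$, we can find a rational $\pi\in\Pi$ with*

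$$F(\pi)^T(\pi'-\pi)\ge-\gamma\quad\text{for all }\pi'\in\Pi.$$

*The running time, the number of evaluations of $F$, and their precision in bits are polynomial in the size of $\Pi$ and in $\log(\Lambda/\gamma)$.*

*Proof.* By Brouwer's theorem there is a solution $\pi^*$ for $\gamma=0$. Monotonicity gives $F(y)^T(y-\pi^*)\ge0$ for all $y\in\Pi$.

If the center $a$ of the current ellipsoid is outside $\Pi$, cut along a violated side of the box. Otherwise let $y$ be the projection of $a-F(a)/(2\Lambda)$ onto $\Pi$, and put $d=\|a-y\|$. The projection satisfies

$$F(a)^T(\pi'-y)\ge2\Lambda(a-y)^T(\pi'-y)\quad\text{for all }\pi'\in\Pi. \tag{10}$$

Hence $F(a)^T(\pi'-a)\ge-3\Lambda^2d$.

Let $d_0=\gamma/(6\Lambda^2)$. An approximate evaluation certifies either $d\le2d_0$ or $d\ge d_0$. In the first case we return $a$. In the second, (10) with $\pi'=a$ and the Lipschitz bound give $F(y)^T(a-y)\ge\Lambda d^2$, so $F(y)^T(a-\pi^*)\ge\Lambda d_0^2$.

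Thus $F(y)^T(a-\pi')\ge\Lambda d_0^2/2$ for every $\pi'\in\Pi$ within distance $d_0^2/2$ of $\pi^*$. A cut through $a$ whose normal is within $d_0^2/4$ of $F(y)$ keeps all these points. They include a cube of side $d_0^2/(2n)$, so the method stops after polynomially many steps. □

**Theorem 8.** *Suppose that $0\le t\le1/2$. Given a $\kappa$-Leontief market and a rational $\delta$ with $(1+t)^2\delta^*<\delta<1$, a $(\rho,\delta)$-equilibrium can be computed in time polynomial in their encoding length. In particular, for $\rho=\kappa$, any $\delta\in(0,1)$ is allowed.*

*Proof.* Choose units so that $q_j=1$ for all $j$ and $\sum_ie_i=1$. Let $\Delta=\delta-\mu>0$. Let $\eta$ be $\Delta$ times a sufficiently small rational constant, depending on $\kappa$, and let $\zeta=\eta\min_ie_i/(2n)$. Put

$$\Pi=[\zeta,16]^n,\qquad F_j(\pi)=1-\frac\Delta2-\sum_iD_{ji}(\pi).$$

The map $F$ is monotone by Claim 6. On $\Pi$, the relation $1/\rho\le P\beta+Q\beta^\kappa\le1$ bounds $|\log\beta|$ by a polynomial in the input length. By (9), the derivatives of $F$ are then at most exponential in a polynomial of the input length. Bisection in (7) evaluates $F$ in time polynomial in the required number of bits. We apply Claim 7 with $\gamma=\eta\zeta$ and obtain $\pi$.

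By (8) and (E1), $\pi_j\sum_iD_{ji}\le1+\mu\le2$. So $F_j>0$ if $\pi_j\ge8$. If $\pi_j<8$, raising $\pi_j$ by $\zeta$ shows that $F_j\ge-\eta$. If $\pi_j\ge2\zeta$, lowering it by $\zeta$ shows that $F_j\le\eta$. By (8), the unpadded loads therefore satisfy

$$\ell_j\le1-\frac\Delta2+\eta\ \ \text{for all }j,\qquad \ell_j\ge\frac{1-\Delta/2-\eta}{1+\mu}\ge1-\delta+\frac\Delta2-\eta\ \ \text{if }\pi_j\ge2\zeta.$$

Set all prices below $2\zeta$ to zero. This lowers the cost of $x_i(\beta_i)$ by at most $\eta e_i$. Choose a rational $e_i'\in[e_i/\rho,e_i]$ within $2\eta e_i$ of the new cost, and output these prices and incomes.

Multiplying $\beta$ by $s\ge1$ multiplies the cost of $x_i(\beta)$ by at least $s$. So the optimal utility for income $e_i'$ is $(1+O(\eta))\beta_i$, and every load changes by $O(\eta)$, with constants depending only on $\kappa$. The margins $\Delta/2-\eta$ absorb this change, and (E1)–(E3) hold. □

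For $\rho=1$ and $\kappa=1+\varepsilon$, Theorems 4 and 8 place the threshold at $(1\pm O(\varepsilon))\varepsilon^2/8$.

The prices of CPG do not reach this threshold. Take two buyers of income $1$ who each want a separate good of supply $1$, one as a necessity and the other as a luxury. The multipliers are $1$ and $1/\kappa$. With exact incomes, no common rescaling of these prices achieves $\delta<1-1/\kappa$.

## 4 Generalizations

Euler's identity is stated in [6] for differentiable utilities. The lower bound does not depend on the corners of Leontief functions.

Write a $\kappa$-Leontief utility as $u_i=\min_j\phi_{ji}(x_j)$, with $j$ ranging over the wanted goods. For an integer $p\ge1$, its *$p$-smoothing* is

$$\tilde u_i(x)=\Big(\sum_j\phi_{ji}(x_j)^{-p}\Big)^{-1/p},$$

extended by continuity to the boundary. This function is concave, $\kappa$-scalable, and infinitely differentiable on positive baskets. It represents additive preferences of the kind studied by Houthakker [14].

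**Theorem 9.** *For every rational $\kappa>1$ and every $1\le\rho<\kappa$, there are $p$ and $\delta>0$ such that finding a $(\rho,\delta)$-equilibrium is PPAD-hard for $p$-smoothed $\kappa$-Leontief utilities with equal incomes.*

*Proof.* Choose a rational $\rho'\in(\rho,\kappa)$ and a rational $\delta>0$ such that Theorem 4(ii) applies to $(\rho',2\delta)$. Smooth the market constructed there. Each buyer wants at most five goods, so $5^{-1/p}u_i\le\tilde u_i\le u_i$.

Let $\xi=1-5^{-\kappa/p}$. Choose a small rational $\tau>0$, and then a large $p$, so that

$$4\xi/\delta\le\tau,\qquad(1-\xi)/\rho-5\tau\ge1/\rho'.$$

Consider a $(\rho,\delta)$-equilibrium of the smoothed market, with baskets $\bar x_i$. Put $\beta_i=u_i(\bar x_i)>0$, so that $x_i(\beta_i)\le\bar x_i$.

We claim that $\pi^Tx_i(\beta_i)\ge(1-\xi)e_i'$. Otherwise buyer $i$ could afford $s^\kappa x_i(\beta_i)$ for some $s>5^{1/p}$. That basket has smoothed utility at least $5^{-1/p}s\beta_i>\beta_i\ge\tilde u_i(\bar x_i)$, a contradiction. Hence $\bar x_i-x_i(\beta_i)$ has value at most $\xi$.

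An optimal basket contains no unwanted priced good, so each priced good is bought by at most four buyers. Suppose that such a good has load less than $(1-2\delta)q_j$ under the baskets $x_i(\beta_i)$. Then $\delta\pi_jq_j\le4\xi$, so $\pi_jq_j\le\tau$.

Set to zero every price with $\pi_jq_j\le\tau$. This lowers the cost of each $x_i(\beta_i)$ by at most $5\tau$. Conditions (E1)–(E3) now hold with parameters $(\rho',2\delta)$, and the new prices yield a solution of the Pure-Circuit instance. □

Following [12], one can also measure the error in utility. For a $\kappa$-Leontief market, call $(\pi,\beta)$ an *$(\alpha,\delta)$-solution without waste* if (E2) and (E3) hold, each $x_i(\beta_i)$ costs at most $e_i$, and no basket costing at most $e_i$ gives buyer $i$ utility above $\alpha\beta_i$. Unlike the definition in [12], this counts only the quantities that buyers actually use toward clearing the market. Our proof needs that restriction.

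**Theorem 10.** *Let $\kappa>1$ be rational. In every $\kappa$-Leontief market, CPG gives a $(\kappa^{1/\kappa},0)$-solution without waste. For every $1\le\alpha<\kappa^{1/\kappa}$, there is $\delta>0$ such that finding an $(\alpha,\delta)$-solution without waste is PPAD-hard, even with equal incomes.*

*Proof.* By the proof of Proposition 1, the optimal $\beta_i$ maximizes $e_i\log\beta-\pi^Tx_i(\beta)$. In the notation of Section 3.3, this means $P\beta_i+\kappa Q\beta_i^\kappa=1$. Reaching utility $\kappa^{1/\kappa}\beta_i$ costs

$$e_i\big(\kappa^{1/\kappa}P\beta_i+\kappa Q\beta_i^\kappa\big)\ge e_i.$$

Together with Proposition 1, this proves the first statement.

For the second, choose a rational $\rho<\kappa$ with $\rho\ge\alpha^\kappa$ and $t\le t_0$. The proof of Theorem 4 uses the lower bound in (E1) only in Claim 2(ii), for a buyer who pays only for luxuries. If such a buyer spends less than $e_i/\rho$, she can afford a utility greater than $\rho^{1/\kappa}\beta_i\ge\alpha\beta_i$. So Claim 2(ii) remains valid, and the rest of the proof is unchanged. □

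## 5 Conclusions

When Euler's identity fails by a factor $\kappa$, the program of [6] distorts incomes by at most $\kappa$. No polynomial time algorithm guarantees a smaller constant factor unless PPAD is contained in FP. For $\kappa$-Leontief markets, a small improvement can be bought with a quadratically small clearing error, and we have determined the leading constant of that error.

Our two bounds on the clearing error agree only as $\kappa/\rho\to1$. The exact threshold for a fixed ratio $\kappa/\rho>1$ remains open, as does the extension of Theorem 8 to other $\kappa$-scalable utilities.
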